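\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}

\title{Optimal Regret of Thompson Sampling with Designed Inference Error in Stochastic Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Thompson Sampling (LinTS) is often run with an approximate posterior, and existing theory asks how much the approximation can hurt. We ask how much it can help. We let the learner tune the inflation of the Gaussian posterior and then sample from any distribution within $\alpha$-divergence $\epsilon$ of it. For adaptively chosen arm sets, we determine the best possible frequentist regret up to logarithmic factors, for every $\alpha\in\R$, every $\epsilon>0$ and every horizon $T\ge d^2$. For fixed $\epsilon$ and $T\ge d^3$, the rate is $d^{3/2}\sqrt T$ if $\alpha<0$, $d^{7/6}\sqrt T$ if $\alpha=0$, and $d\sqrt T$ if $\alpha>0$. The middle case is the reverse Kullback--Leibler divergence used in variational inference. It follows that no inference method satisfying the two-divergence condition of Huang, Lam and Zhang improves their $\tilde O(d^{3/2}\sqrt T)$ rate. All three rates are attained by occasionally moving the center of the posterior.
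\end{abstract}

\section{Introduction}

Thompson sampling \cite{thompson} explores by drawing a parameter from a posterior distribution and acting as if the draw were true. In $d$-dimensional linear bandits, its frequentist analysis inflates the posterior standard deviation by about $\sqrt d$. The resulting algorithm, LinTS, has regret $\tilde O(d^{3/2}\sqrt T)$ \cite{agrawal,abeille}, whereas optimistic algorithms attain the minimax rate $\tilde O(d\sqrt T)$ \cite{abbasi}. Hamidi and Bayati \cite{hamidi} show that removing the inflation can cause linear regret. Jaiswal et al.\ \cite{jaiswal} give a lower bound of order $d^{3/2}\sqrt T$ at the usual level of inflation. Both results concern exact sampling.

In applications the sample often comes from an approximation of the posterior. Phan et al.\ \cite{phan} show that a constant error in one $\alpha$-divergence can make the regret linear in multi-armed bandits, and Huang et al.\ \cite{huang23} obtain positive results by bounding two divergences. The work closest to ours is that of Huang, Lam and Zhang \cite{hlz}. They prove that LinTS keeps its $\tilde O(d^{3/2}\sqrt T)$ bound when the error is bounded for some $\alpha_1>1$ and some $\alpha_2<0$. To remove the extra $\sqrt d$, they replace posterior samples by posterior quantiles. They also point out that their bound does not make approximate inference worse than exact inference.

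This remark suggests a question. \emph{If the inference error is ours to choose, how much of the $\sqrt d$ gap can a bounded error remove?} Several modifications of LinTS do reach $\tilde O(d\sqrt T)$. One can tilt the posterior toward optimistic models \cite{zhang}, switch to an optimistic rule when a test fails \cite{luo}, or, for a fixed arm set, freeze the sampling mean in stages \cite{gopalan}. On smooth and strongly convex arm sets no modification is needed \cite{ajp}. To our knowledge, no earlier work determines how far from the posterior a sampler must move to achieve a given worst-case regret.

We answer the question for the Gaussian posterior. Our contributions are the following.\\
1) We determine the optimal regret under every $\alpha$-divergence budget $\epsilon$ (Theorem \ref{thm:main}). Up to logarithmic factors it is $\min\{T,\Gamma d\sqrt T\}$, where $\Gamma$ is the number
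\[
\sqrt{d/\log(1+\epsilon)}\quad(\alpha<0),\qquad (d/\epsilon)^{1/6}\quad(\alpha=0),\qquad \epsilon^{-1/4}\quad(\alpha>0),
\]
clipped to the interval $[1,\sqrt d]$.\\
2) We introduce Recentered LinTS, which samples exactly from the posterior except with probability $p$ in each round. With suitable inflation its regret is $\tilde O(p^{-1/4}d\sqrt T)$ for $p\ge d^{-2}$ (Theorem \ref{thm:upper}). A constant reverse Kullback--Leibler (KL) error therefore suffices for regret $\tilde O(d^{7/6}\sqrt T)$.\\
3) We prove a matching lower bound for every sampler that seldom visits regions of very small posterior mass (Theorem \ref{thm:lower}). It allows the inflation to depend on past data in any way. It shows that the rate of \cite{hlz} is tight for \emph{every} inference method satisfying their condition.

Our results concern frequentist regret with arm sets that may depend on the past, the setting in which the upper bounds of \cite{abbasi,hlz} hold. The lower bound uses this adaptivity. The results are statistical, and we do not claim that Recentered LinTS is computationally efficient.

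\section{Methodology}\label{sec:meth}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M=\sqrt{x^\top Mx}$, and $M^\dagger$ for the pseudoinverse of $M$. We set $\KL(P,P')=\int\log(dP/dP')\,dP$. Throughout, $d\ge2$, $T\ge d^2$ and
\[
L=\log(1+T),\qquad \beta=2\sqrt{dL}.
\]
In particular $L\ge1$ and $dL\ge3$. All maximizers and minimizers are selected measurably.

In round $t=1,\dots,T$, the learner receives an arm set $\mathcal X_t\subset\R^d$, pulls $x_t\in\mathcal X_t$, and observes $r_{t+1}=x_t^\top\theta^*+\xi_{t+1}$. Let $J_t(\theta)=\max_{x\in\mathcal X_t}x^\top\theta$, and let $x_t^*(\theta)$ be an arm attaining the maximum. The regret, the design matrix and the regularized least-squares estimate are
\[
R(T)=\sum_{t=1}^T\big(J_t(\theta^*)-x_t^\top\theta^*\big),\qquad V_t=I+\sum_{i<t}x_ix_i^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{i<t}x_ir_{i+1}.
\]
An \emph{environment} consists of $\theta^*$ and rules for generating arm sets and noise. We use the assumptions of \cite{hlz} with unit constants.

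\begin{assumption}\label{ass:env}
The parameter satisfies $\|\theta^*\|\le1$. Each $\mathcal X_t$ is a nonempty compact subset of the unit ball. It may depend on $\theta^*$, on past arm sets, arms and rewards, and on the environment's own randomness. Given everything up to and including the choice of $x_t$, the noise $\xi_{t+1}$ is centered and $1$-sub-Gaussian.
\end{assumption}

Let $\mathcal E_t=\{\theta:\|\theta-\hat\theta_t\|_{V_t}\le\beta\}$ and $w_t=\|x_t\|_{V_t^{-1}}\le1$.

\begin{proposition}[\cite{abbasi}]\label{prop:rls}
Under Assumption \ref{ass:env}, with probability at least $1-1/T$, $\theta^*\in\mathcal E_t$ for all $t\le T$. Moreover, $\sum_{t\le T}w_t^2\le2\sum_{t\le T}\log(1+w_t^2)\le2dL$ always holds.
\end{proposition}

Here we have used that the confidence radius of \cite{abbasi} is at most $\sqrt{dL+2L}+1\le\beta$.

\subsection{LinTS with Designed Inference Error}

A \emph{sampling policy} acts as follows in round $t$. It first chooses an inflation $\sigma_t>0$ as a function of the arm sets, arms and rewards of earlier rounds. This defines the exact posterior
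\[
\Pi_t=\mathcal N(\hat\theta_t,\sigma_t^2V_t^{-1}).
\]
It then sees $\mathcal X_t$ and chooses a distribution $Q_t$ with a Lebesgue density, using all the information it has. Finally it draws $\tilde\theta_t\sim Q_t$ and pulls $x_t=x_t^*(\tilde\theta_t)$.

Exact LinTS is the case $Q_t=\Pi_t$. The Gaussian version of LinTS with approximate inference in \cite{hlz} is the case in which $\sigma_t$ is the confidence radius.

\subsection{Recentered LinTS}\label{sec:alg}

Fix $\sigma\in[1,\beta]$ and $p\in(0,1/2]$, and set $\sigma_t=\sigma$ in every round. Define
\[
N_t(\theta)=\mathcal N(\theta,\sigma^2V_t^{-1}),\qquad M_t(\mu)=\int x_t^*(\chi)x_t^*(\chi)^\top\mu(d\chi),
\]
and let $\mathcal C_t$ be the set of all mixtures of the distributions $N_t(\theta)$, $\theta\in\mathcal E_t$. The algorithm carries a distribution $\mu_t^-$ on $\R^d$, starting from $\mu_1^-=\Pi_1$. Its purpose is to compete with the unknown distribution $N_t(\theta^*)$. Each round has three steps, collected in Algorithm \ref{alg} in Appendix \ref{sec:code}.

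\emph{Sampling.} Choose
\begin{equation}\label{eq:select}
\mu_t\in\operatorname*{arg\,min}_{\mu\in\mathcal C_t}\KL(\mu,\mu_t^-),\qquad
\nu_t\in\operatorname*{arg\,max}_{\nu\in\mathcal C_t}\det M_t(\nu),\qquad Q_t'=\frac{\mu_t+\nu_t}2 .
\end{equation}
The determinant is taken on the common range of the matrices $M_t(\nu)$; see Lemma \ref{lem:select}. Draw $B_t\sim\mathrm{Bernoulli}(p)$. Sample $\tilde\theta_t$ from $Q_t'$ if $B_t=1$, and from $\Pi_t$ otherwise. Thus $Q_t=(1-p)\Pi_t+pQ_t'$.

\emph{Reweighting.} With $\Lambda_t=M_t(Q_t')$ and $\eta=\sqrt p/(\sigma\sqrt T)$, put
\begin{equation}\label{eq:tilt}
\hat g_t(\chi)=x_t^*(\chi)^\top\Big(\frac{B_t}p\Lambda_t^\dagger x_tr_{t+1}-\hat\theta_t\Big),\qquad
\mu_t^+(d\chi)\propto e^{\min\{\eta\hat g_t(\chi),1\}}\mu_t(d\chi).
\end{equation}

\emph{Transport.} Let $\mu_{t+1}^-$ be the law of
\begin{equation}\label{eq:move}
V_{t+1}^{-1}(V_t\chi+x_ty),\qquad \chi\sim\mu_t^+\ \text{ and }\ y\sim\mathcal N(x_t^\top\hat\theta_t,\sigma^2)\ \text{ independent}.
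\end{equation}

\section{Regret Analysis}

Section \ref{sec:div} defines the optimal regret under a divergence budget. Sections \ref{sec:upper} and \ref{sec:lower} give an upper and a lower bound that do not refer to any particular divergence. Section \ref{sec:main} combines them. The proofs are in Appendix \ref{sec:proof}.

\subsection{The Alpha Divergence}\label{sec:div}

We follow the convention of \cite{phan,hlz}. If $\Pi$ and $Q$ have densities $\pi$ and $q$, then
\[
D_\alpha(\Pi,Q)=\frac1{\alpha(\alpha-1)}\Big(\int\pi^\alpha q^{1-\alpha}-1\Big),
\]
with $D_0(\Pi,Q)=\KL(Q,\Pi)$ and $D_1(\Pi,Q)=\KL(\Pi,Q)$. For every $\alpha$, this is a convex function of $Q$.

\begin{definition}
A sampling policy is \emph{$(\alpha,\epsilon)$-admissible} if $D_\alpha(\Pi_t,Q_t)\le\epsilon$ in every round and after every history. The optimal regret is
\[
\mathcal R_{\alpha,\epsilon}(d,T)=\inf_{\text{admissible policies}}\ \sup_{\text{environments}}\ \E R(T),
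\]
where the supremum is over environments satisfying Assumption \ref{ass:env}.
\end{definition}

\subsection{Finite-Time Regret Bound of Recentered LinTS}\label{sec:upper}

\begin{theorem}[Regret of Recentered LinTS]\label{thm:upper}
Under Assumption \ref{ass:env}, Recentered LinTS with $\sigma\in[1,\beta]$ and $p\in(0,1/2]$ satisfies
\[
\E R(T)\le\Big(14\sigma+\frac{55}{\sigma\sqrt p}\Big)Ld\sqrt T .
\]
\end{theorem}

The first term is the usual price of inflation. The second is the price of leaving the posterior only rarely. Its factor $1/\sigma$ is the essential point: a bound of order $(\sigma+p^{-1/2})d\sqrt T$ would give the exponent $5/4$ under a reverse KL budget, in place of $7/6$.

\textbf{Outline of Proof Techniques.} By convexity of $J_t$, the regret due to insufficient exploration is at most the average of
\begin{equation}\label{eq:g}
g_t(\chi)=x_t^*(\chi)^\top(\theta^*-\hat\theta_t)
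\end{equation}
over $\chi\sim N_t(\theta^*)$. The function $g_t$ measures how much an arm is underestimated. Least squares cannot keep underestimating arms that are actually pulled. It therefore suffices to pull arms that are underestimated about as much as those proposed by $N_t(\theta^*)$. We find them by exponential weights with reward $g_t$. Because the comparator $N_t(\theta^*)$ is blurred at scale $\sigma$, tracking it over the whole horizon costs only $O(dL/\sigma^2)$ in relative entropy.

The individual tools are known. Exponential weights with a linear estimator and an exploration design comes from adversarial bandits \cite{auer,bck}, and the design argument is that of \cite{kw}. Projection and transport steps are used for tracking in \cite{herbster,hall}. The map \eqref{eq:move} is the update of ensemble sampling \cite{lu}, applied to a predicted reward. The idea that a blurred target takes less information to learn appears, in a Bayesian setting, in \cite{russo}.

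\subsection{Negative Results}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c\in(0,1)$ with the following property. Let $s>0$ satisfy
\begin{equation}\label{eq:range}
\frac Lc\le s^2\le\frac cL\min\Big\{d,\frac T{d^2}\Big\}.
\end{equation}
Suppose that a sampling policy satisfies, after every history and for every Borel set $A$,
\begin{equation}\label{eq:tail}
\Pi_t(A)\le e^{-cd/s^2}\quad\Longrightarrow\quad Q_t(A)\le\frac c{s^4L}.
\end{equation}
Then $\E R(T)\ge c\,s\,d\sqrt T$ in some environment that satisfies Assumption \ref{ass:env} and has standard Gaussian noise.
\end{theorem}

When $\sigma_t>s$, the environment offers many slightly suboptimal arms, and the sampler almost always picks one of them. When $\sigma_t\le s$, it offers a good arm that is aligned with the estimation error and so looks bad under $\Pi_t$. This second device is due to Hamidi and Bayati \cite[Section 3.1]{hamidi}.

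One such arm is not enough here, since a designed sampler can spend its budget on that arm and correct the estimate. We therefore hide it in a product of about $d/(s^2L)$ independent search problems. The product is small enough that the posterior almost never selects any of its arms. It is also large enough that the permitted departures from the posterior cannot locate the good one.

\subsection{The Optimal Regret}\label{sec:main}

Define
\[
\gamma(\alpha,\epsilon)=\begin{cases}\sqrt{d/\log(1+\epsilon)},&\alpha<0,\\ (d/\epsilon)^{1/6},&\alpha=0,\\ \epsilon^{-1/4},&\alpha>0,\end{cases}
\qquad
\Gamma(\alpha,\epsilon)=\min\big\{\sqrt d,\ \max\{1,\gamma(\alpha,\epsilon)\}\big\}.
\]

\begin{theorem}[Optimal regret under a divergence budget]\label{thm:main}
For each $\alpha\in\R$ there are constants $c_\alpha,C_\alpha>0$ such that, for all $d\ge2$, $T\ge d^2$ and $\epsilon>0$, with $\Gamma=\Gamma(\alpha,\epsilon)$,
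\[
\frac{c_\alpha}L\min\{T,\Gamma d\sqrt T\}\ \le\ \mathcal R_{\alpha,\epsilon}(d,T)\ \le\ C_\alpha L^{3/2}\min\{T,\Gamma d\sqrt T\}.
\]
If finitely many constraints $(\alpha_i,\epsilon_i)$ are imposed together, the same bounds hold with $\Gamma=\max_i\Gamma(\alpha_i,\epsilon_i)$ and constants depending only on the $\alpha_i$.
\end{theorem}

We note three consequences for fixed $\epsilon$ and $T\ge d^3$, ignoring logarithmic factors.

1) The condition of \cite{hlz} includes a constraint with $\alpha_2<0$. Under it, every inference method has worst-case regret at least $d^{3/2}\sqrt T$, however the inflation is tuned.

2) Under a reverse KL budget the optimal rate is $d^{7/6}\sqrt T$, and bounding the forward KL divergence as well does not change it. The rate is attained with inflation $d^{1/6}$, by moving the center in a fraction $d^{-2/3}$ of the rounds.

3) For $\alpha>0$, an arbitrarily small fixed error allows the minimax rate $d\sqrt T$. For the same $\alpha$, an arbitrarily small error can also cause linear regret \cite{hlz}. Both effects come from the freedom to put constant mass where $\Pi_t$ has almost none.

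\section{Conclusions}

We have determined how much a bounded inference error can improve Gaussian LinTS. A well-chosen error helps by permitting less inflation, and the gain depends on what the divergence charges for rare, large departures from the posterior. Two questions remain open. One is whether the exponent $7/6$ can be attained efficiently with a linear optimization oracle. The other is what the optimal exponents are when the arm sets are fixed in advance.

\appendix

\section{Proof}\label{sec:proof}

\subsection{Proofs of Results in Section \ref{sec:upper}}

We prove three lemmas and then Theorem \ref{thm:upper}. Let $\E_t$ denote expectation given everything that precedes the learner's randomization in round $t$, including $\mathcal X_t$. Let $\tau$ be the first $t\le T$ with $\theta^*\notin\mathcal E_t$, and let $\tau=T+1$ if there is none. The event $\{t<\tau\}$ is determined before round $t$. Write $e_t=\hat\theta_t-\theta^*$ and $P_t^*=N_t(\theta^*)$, and recall $g_t$ from \eqref{eq:g}.

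The first lemma is a standard fact about online ridge regression (cf.\ \cite{azoury}).

\begin{lemma}\label{lem:pred}
For every policy, $\E\sum_{t\le T}(x_t^\top e_t)^2\le3dL$.
\end{lemma}

\begin{proof}
We have $V_{t+1}e_{t+1}=V_te_t+x_t\xi_{t+1}$. The Sherman--Morrison formula gives
\[
\|e_{t+1}\|_{V_{t+1}}^2=\|e_t\|_{V_t}^2+\frac{-(x_t^\top e_t)^2+2\xi_{t+1}x_t^\top e_t+\xi_{t+1}^2w_t^2}{1+w_t^2}.
\]
Take expectations and sum over $t$. The noise has conditional mean zero and conditional variance at most one. Also $\|e_1\|_{V_1}\le1$, $1+w_t^2\le2$ and $w_t^2/(1+w_t^2)\le\log(1+w_t^2)$. By Proposition \ref{prop:rls}, $\E\sum_t(x_t^\top e_t)^2\le2(1+dL)\le3dL$.
\end{proof}

\begin{lemma}\label{lem:select}
The choices in \eqref{eq:select} exist, and the following statements hold.\\
1) The matrices $M_t(\mu)$, $\mu\in\mathcal C_t$, have a common range $S_t$, which contains $x_t^*(\chi)$ for Lebesgue-almost every $\chi$.\\
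2) For all $\mu\in\mathcal C_t$, $\tr(\Lambda_t^\dagger M_t(\mu))\le2d$.\\
3) For all $\mu\in\mathcal C_t$, $\KL(\mu,\mu_t)\le\KL(\mu,\mu_t^-)$.
\end{lemma}

\begin{proof}
Every $\mu\in\mathcal C_t$ has a positive density. Hence the kernel of $M_t(\mu)$ is the set of $v$ with $v^\top x_t^*(\chi)=0$ almost everywhere. This proves 1).

The probability measures on $\mathcal E_t$ form a weakly compact set. Weak convergence of mixing measures gives pointwise convergence of the mixture densities, and so convergence in total variation by Scheff\'e's lemma. Thus the convex set $\mathcal C_t$ is compact in total variation. In this topology $M_t$ is continuous and $\KL(\cdot,\mu_t^-)$ is lower semicontinuous, so both optima are attained. If $S_t=\{0\}$, any $\nu_t$ will do.

The derivative of $\log\det M_t$ at $\nu_t$ in the direction $\mu-\nu_t$ is nonpositive. This says that $\tr(M_t(\nu_t)^\dagger M_t(\mu))\le\dim S_t\le d$. Since $\Lambda_t\succeq M_t(\nu_t)/2$ and the two matrices have the same range, 2) follows.

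Part 3) is trivial if its right side is infinite. Otherwise we use Csisz\'ar's inequality \cite[Theorem 2.2]{csiszar}: if $\mu_t$ minimizes $\KL(\cdot,\mu_t^-)$ over a convex set and the minimum is finite, then every $\mu$ in the set satisfies $\KL(\mu,\mu_t^-)\ge\KL(\mu,\mu_t)+\KL(\mu_t,\mu_t^-)$.
\end{proof}

The next lemma uses the convexity of $J_t$ as in \cite{abeille}, applied in expectation as in \cite{kitamura,gopalan}.

\begin{lemma}\label{lem:decomp}
Suppose that $\sigma_t=\sigma\ge1$, $Q_t\in\mathcal C_t$ and $Q_t\ge\Pi_t/2$ for all $t$. Then
\[
\E R(T)\le14\sigma Ld\sqrt T+\E\sum_{t<\tau}\int g_t\,dP_t^* .
\]
In particular, exact LinTS with $\sigma=\beta$ has $\E R(T)\le32(dL)^{3/2}\sqrt T$.
\end{lemma}

\begin{proof}
Fix a round $t<\tau$, and let $F(\theta)=\int J_t\,dN_t(\theta)$. Since $J_t(\chi)-J_t(\chi')\le x_t^*(\chi)^\top(\chi-\chi')$,
\[
F(\theta)-F(\theta')\le\int x_t^*(\chi)^\top(\theta-\theta')\,N_t(\theta)(d\chi)\qquad\text{for all }\theta,\theta'.
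\]
As $Q_t\in\mathcal C_t$, we may represent $\tilde\theta_t$ as $\bar\theta+\zeta$, where $\bar\theta\in\mathcal E_t$ and $\zeta\sim N_t(0)$ are independent. Jensen's inequality, the last display and $\Pi_t\le2Q_t$ give
\begin{align*}
J_t(\theta^*)-F(\hat\theta_t)&\le F(\theta^*)-F(\hat\theta_t)\le\int g_t\,dP_t^*,\\
F(\hat\theta_t)-\E_tF(\bar\theta)&\le\beta\int\|x_t^*(\chi)\|_{V_t^{-1}}\Pi_t(d\chi)\le2\beta\,\E_tw_t.
\end{align*}
Next, $\E_tF(\bar\theta)=\E_t[x_t^\top\tilde\theta_t]$ and $\E_t\|\zeta\|_{V_t}^2=\sigma^2d$. By the Cauchy--Schwarz inequality,
\[
\E_tF(\bar\theta)-\E_t[x_t^\top\theta^*]=\E_t\big[x_t^\top(\bar\theta-\theta^*+\zeta)\big]\le(2\beta+\sigma\sqrt d)(\E_tw_t^2)^{1/2}.
\]
Add the three bounds and sum over $t<\tau$. By Proposition \ref{prop:rls}, $\E\sum_t(\E_tw_t^2)^{1/2}\le\sqrt{2dLT}$, and the rounds $t\ge\tau$ contribute at most $2T\,\PP(\tau\le T)\le2$. The first claim follows from
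\[
(4\beta+\sigma\sqrt d)\sqrt{2dLT}+2\le9\sqrt2\,\sigma Ld\sqrt T+2\le14\sigma Ld\sqrt T.
\]

Now let $Q_t=\Pi_t$ and $\sigma=\beta$. For $t<\tau$ we have $\int(dP_t^*/d\Pi_t)^2d\Pi_t=\exp(\|e_t\|_{V_t}^2/\beta^2)\le e$. Hence $\int g_t\,dP_t^*\le\beta(e\,\E_tw_t^2)^{1/2}$. The expected sum of these terms is at most $\beta\sqrt{2edLT}\le2\beta Ld\sqrt T$, so $\E R(T)\le16\beta Ld\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Lemma \ref{lem:decomp} applies to Recentered LinTS, so it remains to bound $\E\sum_{t<\tau}\int g_t\,dP_t^*$. Note that $P_t^*\in\mathcal C_t$ for $t<\tau$.

Step 1: We bound the moments of $\hat g_t$. We have
\[
\E_t\big[B_tp^{-1}\Lambda_t^\dagger x_tr_{t+1}\big]=\Lambda_t^\dagger\Lambda_t\theta^*,
\]
which is the orthogonal projection of $\theta^*$ onto $S_t$. By Lemma \ref{lem:select} Part 1), $\E_t\hat g_t(\chi)=g_t(\chi)$ for almost every $\chi$. The conditional second moment of $r_{t+1}$ is at most $2$, so for any vector $v$,
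\[
\E_t\big(B_tp^{-1}v^\top\Lambda_t^\dagger x_tr_{t+1}\big)^2\le2p^{-1}v^\top\Lambda_t^\dagger v .
\]
For $t<\tau$ we also have $\|\hat\theta_t\|\le1+\beta\le2\beta$. By Lemma \ref{lem:select} Part 2) and $p\le1/2$,
\begin{equation}\label{eq:var}
\E_t\int\hat g_t^2\,d\mu\le\frac{8d}p+8\beta^2\le\frac{24dL}p\qquad\text{for }\mu\in\{\mu_t,P_t^*\}\text{ and }t<\tau.
\end{equation}

Step 2: We follow the potential $\Phi_t=\KL(P_t^*,\mu_t^-)$, which starts at $\Phi_1=\|\theta^*\|^2/(2\sigma^2)$. Let $t<\tau$. Lemma \ref{lem:select} Part 3) gives $\KL(P_t^*,\mu_t)\le\Phi_t$.

For the reweighting, let $\psi(z)=\min\{z,1\}$. For all real $z$ we have $\psi(z)\ge z-z^2$ and $e^{\psi(z)}\le1+z+z^2$. Therefore
\begin{align*}
\KL(P_t^*,\mu_t^+)&=\KL(P_t^*,\mu_t)-\int\psi(\eta\hat g_t)\,dP_t^*+\log\int e^{\psi(\eta\hat g_t)}d\mu_t\\
&\le\Phi_t-\eta\int\hat g_t\,d(P_t^*-\mu_t)+\eta^2\int\hat g_t^2\,d(P_t^*+\mu_t).
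\end{align*}

For the transport, hold the observed data fixed. If $\chi\sim P_t^*$ and $y\sim\mathcal N(x_t^\top\theta^*,\sigma^2)$ are independent, then $V_t\chi+x_ty\sim\mathcal N(V_{t+1}\theta^*,\sigma^2V_{t+1})$. So the map in \eqref{eq:move} sends this pair to a variable with law $P_{t+1}^*$. The data-processing inequality yields
\[
\Phi_{t+1}\le\KL(P_t^*,\mu_t^+)+\frac{(x_t^\top e_t)^2}{2\sigma^2}.
\]
The function $\hat g_t$ is bounded for each realization of the data, so all these quantities are finite by induction.

Now sum over $t<\tau$, use $\Phi_\tau\ge0$, and take expectations. Step 1 and Lemma \ref{lem:pred} give
\begin{equation}\label{eq:track}
\E\sum_{t<\tau}\int g_t\,d(P_t^*-\mu_t)\le\frac{1+3dL}{2\sigma^2\eta}+\frac{48\eta dLT}p\le\frac{50Ld\sqrt T}{\sigma\sqrt p}.
\end{equation}

Step 3: We bound the average of $g_t$ under $\mu_t$. We have $Q_t\ge(p/2)\mu_t$ and $\int g_t^2\,dQ_t=\E_t(x_t^\top e_t)^2$. By the Cauchy--Schwarz inequality, Lemma \ref{lem:pred} and $\sigma\le2\sqrt{dL}$,
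\[
\E\sum_{t<\tau}\int g_t\,d\mu_t\le\Big(\frac{2T}p\,\E\sum_{t\le T}(x_t^\top e_t)^2\Big)^{1/2}\le\sqrt{\frac{6dLT}p}\le\frac{5Ld\sqrt T}{\sigma\sqrt p}.
\]
Adding this to \eqref{eq:track} and applying Lemma \ref{lem:decomp} proves the theorem.
\end{proof}

\subsection{Proofs of Results in Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We take $c$ to be a sufficiently small absolute constant. Then $s$, $d$ and $T$ are large by \eqref{eq:range}. Put
\[
q=\frac c{s^4L},\quad m=\lceil2^{15}s^2L\rceil,\quad k=\Big\lfloor\frac d{2m}\Big\rfloor,\quad n=\Big\lceil\frac T{s^2d}\Big\rceil,\quad\Delta=\frac1{32}\sqrt{\frac{km}n}.
\]
Condition \eqref{eq:range} gives $m\le d/4$ and $dL/c\le n\le2T/(s^2d)\le T/4$. Consequently $d/4\le km\le d/2$, $\Delta\le1/32$, and
\begin{equation}\label{eq:sizes}
\frac{sd}{91\sqrt T}\le\Delta\le\frac{sd}{45\sqrt T},\qquad kn\ge\frac T{4ms^2}\ge\frac T{2^{18}s^4L}.
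\end{equation}

Step 1: We construct a random environment. Split vectors as
\[
\theta=(\theta^{(0)},\theta^{(1)},\theta^{(2)})\in\R\times\R^{km}\times\R^{d-1-km}.
\]
The last part has dimension at least $d/4$. Split each $v\in\R^{km}$ further into blocks $v_1,\dots,v_k\in\R^m$. Let
\[
\theta^*=(1/2,\vartheta,0),\qquad\vartheta\sim\mathcal N(0,I/n),
\]
and let the noise be independent and standard Gaussian. Large values of $\vartheta$ will be discarded in Step 4.

The first $T_0=kmn+\lceil T/4\rceil\le T/2$ rounds have singleton arm sets. Each coordinate vector of the middle part is offered $n$ times, and $(1,0,0)$ is offered $\lceil T/4\rceil$ times. Hence
\begin{equation}\label{eq:V}
V_t^{-1}\preceq\operatorname{diag}(4/T,\ I/n,\ I)\qquad\text{for }t>T_0.
\end{equation}
Let $\bar\vartheta$ be the conditional mean of $\vartheta$ given the data of these rounds. By Gaussian conjugacy, $z=\vartheta-\bar\vartheta$ has law $\mathcal N(0,I/(2n))$ and is independent of those data.

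Independently for each block $b$, the environment now draws an index $i_b$ uniformly from $\{1,\dots,m\}$. It then draws $O_b$ uniformly among the orthogonal $m\times m$ matrices whose $i_b$th column is $z_b/\rho_b$, where $\rho_b=\|z_b\|$. By rotational invariance, each $O_b$ is Haar distributed, and all the variables $O_b,i_b,\rho_b$ and the data of the first $T_0$ rounds are mutually independent. Also $2n\rho_b^2$ is chi-squared with $m$ degrees of freedom. Define
\[
\mathcal U=\Big\{u\in\R^{km}:\|O_b^\top u_b\|_1\le\frac1{2\sqrt k}\text{ for all }b\Big\},\qquad
h(v)=\max_{u\in\mathcal U}u^\top v=\frac1{2\sqrt k}\sum_{b=1}^k\|O_b^\top v_b\|_\infty.
\]
Every $u\in\mathcal U$ satisfies $\|u_b\|^2\le1/(4k)$ and $\|u\|\le1/2$.

Call a round $t>T_0$ \emph{regular} if $|\hat\theta_t^{(0)}-1/2|\le\Delta/2$ and $\|\hat\theta_t^{(1)}\|\le1/4$. In other rounds, set $\mathcal X_t=\{0\}$. Call a regular round \emph{wide} if $\sigma_t>s$ and \emph{narrow} otherwise. The environment can compute $\sigma_t$ from the past. It offers
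\begin{align*}
\text{wide:}\quad&\mathcal X_t=\{0\}\cup\{(-\Delta/2,0,v):\|v\|\le1/2\},\\
\text{narrow:}\quad&\mathcal X_t=\{0\}\cup\{(a_t(u),u,0):u\in\mathcal U\},\qquad a_t(u)=-2\big(u^\top\hat\theta_t^{(1)}+\Delta\big).
\end{align*}
Since $|a_t(u)|\le1/2$, these are compact subsets of the unit ball. In a wide round, every nonzero arm has mean reward $-\Delta/4$. In a narrow round, the arm indexed by $u$ has mean reward $u^\top(\vartheta-\hat\theta_t^{(1)})-\Delta$, so
\begin{equation}\label{eq:value}
J_t(\theta^*)\ge h(\vartheta-\hat\theta_t^{(1)})-\Delta.
\end{equation}

Step 2: We show that, after every history, the policy pulls $0$ with probability at most $q$ in a wide round, and pulls a nonzero arm with probability at most $q$ in a narrow round. By \eqref{eq:tail}, it suffices to bound the corresponding $\Pi_t$-probabilities by $e^{-cd/s^2}$. Let $\theta=\hat\theta_t+\zeta\sim\Pi_t$.

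Consider a wide round. The arm $0$ is optimal for $\theta$ only if $\|\theta^{(2)}\|\le\Delta\theta^{(0)}\le\Delta(1+|\zeta^{(0)}|)$. By \eqref{eq:V}, $|\zeta^{(0)}|\le2\sigma_t\sqrt{d/T}$ except with probability $2e^{-d/2}$. When this bound holds, \eqref{eq:sizes}, $\Delta\le1/32$, $\sigma_t>s$ and $d\ge16$ give
\[
\Delta(1+|\zeta^{(0)}|)\le\Big(\frac1{45}+\frac1{64}\Big)\frac{\sigma_td}{\sqrt T}\le r:=\frac{\sigma_td}{26\sqrt T}.
\]
Let $W$ be the principal submatrix of $V_t$ on the last part. By the Schur complement formula, the covariance of $\theta^{(2)}$ is at least $\sigma_t^2W^{-1}$. Since $\tr W\le d+T/4\le T/2$, at most $d/8$ eigenvalues of $W$ exceed $4T/d$. So the projection of $\theta^{(2)}$ onto some subspace of dimension $j\ge d/8$ has covariance at least $\omega^2I$, where $\omega^2=\sigma_t^2d/(4T)$. Its density is at most $(2\pi\omega^2)^{-j/2}$, and the unit ball of $\R^j$ has volume at most $(2\pi e/j)^{j/2}$. Therefore
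\[
\Pi_t(\|\theta^{(2)}\|\le r)\le\Big(\frac{er^2}{j\omega^2}\Big)^{j/2}\le\Big(\frac{32e}{676}\Big)^{j/2}\le e^{-d/8}.
\]
Finally, $e^{-d/8}+2e^{-d/2}\le e^{-cd/s^2}$.

Consider a narrow round. Under $\theta$, the arm indexed by $u$ has value
\[
a_t(u)(\theta^{(0)}-1/2)-\Delta+u^\top\zeta^{(1)}\le-\frac{3\Delta}4+H,\qquad H:=\frac{|\zeta^{(0)}|}2+h(\zeta^{(1)}).
\]
So a nonzero arm is optimal only if $H\ge3\Delta/4$. The variable $H$ is a $1$-Lipschitz function of $(\zeta^{(0)},\zeta^{(1)})$, whose covariance is at most $(s^2/n)I$ by \eqref{eq:V}. The Gaussian maximal inequality, $\log(2m)\le L$ and the choice of $m$ give
\[
\E H\le\frac s{\sqrt n}\Big(\frac12+\frac{\sqrt{2k\log(2m)}}2\Big)\le s\sqrt{\frac{2kL}n}\le\frac\Delta4.
\]
By Gaussian concentration,
\[
\Pi_t(H\ge3\Delta/4)\le\exp\Big(-\frac{n\Delta^2}{8s^2}\Big)\le\exp\Big(-\frac d{2^{15}s^2}\Big)\le e^{-cd/s^2}.
\]

Step 3: We show that
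\begin{equation}\label{eq:hidden}
\PP\big(h(\vartheta-\hat\theta_t^{(1)})\ge2\Delta\big)\ge3/4\qquad\text{for each }t>T_0.
\end{equation}
We apply the change of measure of \cite{auer} to one block at a time. Fix $b$. Let $\PP^b$ be the law of the same process, except that $z_b$ is replaced by $0$ in the mean rewards of all rounds after $T_0$. The arm sets are functions of $O_1,\dots,O_k$ and past observations. Hence, under $\PP^b$, the pair $(i_b,\rho_b)$ is independent of these matrices and the whole interaction.

Let $u_{t,b}$ be block $b$ of $x_t^{(1)}$. Averaging over $(i_b,\rho_b)$ gives, for $t>T_0$,
\[
\E^b(u_{t,b}^\top z_b)^2=\frac{\E\rho_b^2}m\,\E^b\|u_{t,b}\|^2=\frac{\E^b\|u_{t,b}\|^2}{2n}\le\frac q{8kn}.
\]
The inequality holds because $u_{t,b}$ vanishes unless a nonzero arm is pulled in a narrow round, and Step 2 is valid after every history. The chain rule and \eqref{eq:sizes} now give
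\[
\KL(\PP^b,\PP)=\frac12\sum_{t>T_0}\E^b(u_{t,b}^\top z_b)^2\le\frac{qT}{16kn}\le2^{14}c\le\frac1{128}.
\]

Fix $t>T_0$. Let $y=O_b^\top(\hat\theta_t^{(1)}-\bar\vartheta)_b$, and let $\hat\imath_b$ be the first index of a largest coordinate of $y$. Call block $b$ \emph{missed} if $\hat\imath_b\ne i_b$ and $\rho_b^2\ge m/(4n)$. By independence and Chebyshev's inequality,
\[
\PP^b(b\text{ is not missed})\le1/m+8/m\le1/16.
\]
By Pinsker's inequality, this probability is at most $1/8$ under $\PP$. By Markov's inequality, at least $k/2$ blocks are missed with $\PP$-probability at least $3/4$.

For a missed block, the coordinates $i_b$ and $\hat\imath_b$ of $O_b^\top(\vartheta-\hat\theta_t^{(1)})_b$ are $\rho_b-y_{i_b}$ and $-y_{\hat\imath_b}$. They differ by at least $\rho_b$, so this vector has sup norm at least $\rho_b/2\ge\frac14\sqrt{m/n}$. If at least $k/2$ blocks are missed, then
\[
h(\vartheta-\hat\theta_t^{(1)})\ge\frac1{2\sqrt k}\cdot\frac k2\cdot\frac14\sqrt{\frac mn}=2\Delta.
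\]
This proves \eqref{eq:hidden}.

Step 4: We bound the regret. Let $\Omega=\{\|\vartheta\|\le1/8\}$. Markov's inequality gives $\PP(\Omega^c)\le64km/n\le1/8$. Conditionally on any value of $\vartheta$ with $\|\vartheta\|\le1/8$, the construction is an environment satisfying Assumption \ref{ass:env}. On $\Omega\cap\{\theta^*\in\mathcal E_t\}$, equation \eqref{eq:V} gives
\[
\|\hat\theta_t^{(1)}-\vartheta\|\le\frac\beta{\sqrt n}\le\frac18,\qquad
|\hat\theta_t^{(0)}-1/2|\le\frac{2\beta}{\sqrt T}\le\frac\Delta2.
\]
Here we used $n\ge dL/c$, $s^2\ge L/c$ and \eqref{eq:sizes}. So round $t$ is regular on this event.

By Proposition \ref{prop:rls} and \eqref{eq:hidden}, the following event has probability at least $1-1/8-1/T-1/4\ge1/2$: $\Omega$ holds, round $t$ is regular, and $h(\vartheta-\hat\theta_t^{(1)})\ge2\Delta$. This event is determined before $\tilde\theta_t$ is drawn. On it, Step 2 and \eqref{eq:value} show that the regret of round $t$ is at least $\Delta/4$ with conditional probability at least $1-q\ge1/2$. The regret of every round is nonnegative, so
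\[
\E[R(T)\mathbf 1_\Omega]\ge\frac T2\cdot\frac12\cdot\frac12\cdot\frac\Delta4\ge\frac{sd\sqrt T}{32\cdot91}.
\]
Hence some fixed $\vartheta$ with $\|\vartheta\|\le1/8$ gives an environment with $\E R(T)\ge c\,s\,d\sqrt T$.
\end{proof}

\subsection{Proofs of Results in Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\gamma=\gamma(\alpha,\epsilon)$ and $a=\alpha(\alpha-1)$. When $\alpha<0$ we have $a>0$, and Bernoulli's inequality gives
\begin{equation}\label{eq:log}
\min\{a,1\}\log(1+\epsilon)\le\log(1+a\epsilon)\le\max\{a,1\}\log(1+\epsilon).
\end{equation}

Step 1: We prove the upper bound. Since $R(T)\le2T$, it suffices to find an admissible policy with regret $O(L^{3/2}\Gamma d\sqrt T)$. Let $K\ge2$ be a large constant depending only on $\alpha$. If $K\Gamma>\sqrt d$, exact LinTS with $\sigma=\beta$ suffices, by Lemma \ref{lem:decomp}.

Otherwise $\Gamma<\sqrt d$, so $\Gamma\ge\gamma$. Run Recentered LinTS with
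\[
\sigma=K\Gamma\sqrt L\in[1,\beta],\qquad p=\frac1{K\Gamma^4}\le\frac12.
\]
Theorem \ref{thm:upper} gives the required regret. To check admissibility, let $\theta\in\mathcal E_t$ and $\delta=\|\theta-\hat\theta_t\|_{V_t}^2/(2\sigma^2)$. Then $\delta\le2d/(K\Gamma)^2$. The divergence $D_\alpha(\Pi_t,N_t(\theta))$ equals $(e^{a\delta}-1)/a$ for $\alpha<0$, and equals $\delta$ for $\alpha=0$.

If $\alpha<0$, take $K^2\ge2\max\{a,1\}$. Then $a\delta\le2a\log(1+\epsilon)/K^2\le\log(1+a\epsilon)$ by \eqref{eq:log}. Every component of $Q_t$ thus has divergence at most $\epsilon$, and so does $Q_t$ by convexity.

If $\alpha=0$, convexity gives $D_0(\Pi_t,Q_t)\le2pd/(K\Gamma)^2\le d/\Gamma^6\le\epsilon$.

If $\alpha>0$, the inequality $Q_t\ge(1-p)\Pi_t$ gives $D_\alpha(\Pi_t,Q_t)\le((1-p)^{1-\alpha}-1)/a$, which is read as $-\log(1-p)$ for $\alpha=1$. For large $K$ this expression is at most $Kp$ on all of $(0,1/2]$, and $Kp=\Gamma^{-4}\le\epsilon$.

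Step 2: We prove the lower bound. Let $G=\min\{\Gamma,\sqrt T/d\}$, so that $Gd\sqrt T=\min\{T,\Gamma d\sqrt T\}$. Let $c$ be the constant of Theorem \ref{thm:lower}. Put $s=\kappa G/\sqrt L$, where $\kappa\le\sqrt{c/2}$ is a small positive constant depending only on $\alpha$.

Suppose first that $s^2<L/c$, that is, $G<L/(\kappa\sqrt c)$. We use the classical lower bound \cite[Theorem 24.2]{book}: if $d\le2T$, the arm set is the unit ball and the noise is standard Gaussian, then every policy has $\E R(T)\ge d\sqrt T/(16\sqrt3)$ for some $\theta^*$ with $\|\theta^*\|^2=d^2/(48T)$. This proves the claim in the first case.

Now suppose that $s^2\ge L/c$. Then \eqref{eq:range} holds. Also $G>1$, which implies $G\le\min\{\gamma,\sqrt d\}$. Put $\ell=cd/s^2$, and note that
\[
\ell=\frac c{\kappa^2}\cdot\frac{Ld}{G^2}\ge\frac{2Ld}{G^2}\ge2L,\qquad e^{-L}\le d^{-2}\le G^{-4}.
\]
Consider an admissible policy and a set $A$ with $\Pi_t(A)\le e^{-\ell}$. We show that $Q_t(A)\le C'G^{-4}$ for all small $\kappa$, where $C'$ depends only on $\alpha$.

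If $\alpha<0$, H\"older's inequality gives $Q_t(A)^{1-\alpha}\le(1+a\epsilon)\Pi_t(A)^{|\alpha|}$. We have $\log(1+\epsilon)=d/\gamma^2\le d/G^2$ and $d/G^2\ge1$. By \eqref{eq:log}, for small $\kappa$,
\[
(1-\alpha)\log Q_t(A)\le\frac d{G^2}\Big(\max\{a,1\}-\frac{|\alpha|cL}{\kappa^2}\Big)\le-(1-\alpha)L.
\]
Thus $Q_t(A)\le G^{-4}$.

If $\alpha=0$, apply the Donsker--Varadhan inequality to the function $(\ell/2)\mathbf 1_A$:
\[
\frac\ell2Q_t(A)\le\epsilon+\log\big(1+e^{\ell/2}\Pi_t(A)\big)\le\frac d{G^6}+e^{-\ell/2}\le\frac{2d}{G^6}.
\]
Since $\ell/2\ge d/G^2$, we get $Q_t(A)\le2G^{-4}$.

If $\alpha>0$, write $D_\alpha(\Pi_t,Q_t)=\int f(dQ_t/d\Pi_t)\,d\Pi_t$, where $f(1)=f'(1)=0$ and $f''(y)=y^{-\alpha-1}$. The function $f$ is nonnegative, and convexity gives $f(y)\ge(y-1)f(2)\ge yf(2)/2$ for $y\ge2$. So $y\le2+2f(y)/f(2)$ for all $y\ge0$. Since $\epsilon=\gamma^{-4}\le G^{-4}$,
\[
Q_t(A)\le2\Pi_t(A)+\frac{2\epsilon}{f(2)}\le\Big(2+\frac2{f(2)}\Big)G^{-4}.
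\]

In all three cases, $C'G^{-4}\le cL/(\kappa G)^4=c/(s^4L)$ for small $\kappa$. Hence \eqref{eq:tail} holds, and Theorem \ref{thm:lower} gives an environment with $\E R(T)\ge c\kappa Gd\sqrt{T/L}$.

Step 3: We treat several constraints. The lower bound for each single constraint still applies. Step 1 used only that $\Gamma\ge\max\{1,\gamma\}$ and that $K$ is large. It therefore applies to all the constraints at once, with $\Gamma=\max_i\Gamma(\alpha_i,\epsilon_i)$ and the largest of the constants $K$.
\end{proof}

\section{Pseudocode}\label{sec:code}

\begin{algorithm}[ht]
\caption{Recentered LinTS}\label{alg}
\begin{algorithmic}[1]
\Require horizon $T$, inflation $\sigma\in[1,\beta]$, recentering probability $p\in(0,1/2]$
\State Set $V_1=I$, $\hat\theta_1=0$, $\mu_1^-=\mathcal N(0,\sigma^2I)$ and $\eta=\sqrt p/(\sigma\sqrt T)$
\For{$t=1,\dots,T$}
\State Receive $\mathcal X_t$ and form $\mu_t$, $\nu_t$ and $Q_t'$ by \eqref{eq:select}
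\State Draw $B_t\sim\mathrm{Bernoulli}(p)$
\State Draw $\tilde\theta_t$ from $Q_t'$ if $B_t=1$, and from $\Pi_t$ otherwise
\State Pull $x_t=x_t^*(\tilde\theta_t)$, observe $r_{t+1}$, and update $V_{t+1}$ and $\hat\theta_{t+1}$
\State Form $\mu_t^+$ by \eqref{eq:tilt} and $\mu_{t+1}^-$ by \eqref{eq:move}
\EndFor
\end{algorithmic}
\end{algorithm}

\end{document}
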